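# The exact approximation factor of multi-dividing ontology learning under dataset-level perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multi-dividing ontology learning when a perturbation acts on a whole dataset, as a common affine distortion does. Datasets are drawn independently from one distribution, but the data inside each of them may be dependent and heterogeneous. The vertex space is countable, and the loss is the misranking rate with ties counted as errors. For every ontology function space whose pairwise comparisons have finite VC dimension, we determine the smallest multiple of the optimal perturbed risk that a learner can asymptotically guarantee, in the worst case over perturbation rules. It equals a voting parameter of the space, which we call the local Condorcet number. For linear functions of $p\geqslant2$ features the factor is exactly $p$. The lower bound holds for all learners, including improper ones, even when each dataset is perturbed by one affine map from a finite, dataset-dependent set. For networks with three ReLU units no finite factor exists, and learning can fail even when the optimal risk is zero.

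**Keywords:** Ontology, multipartite ranking, heterogeneous perturbation, approximation factor, Condorcet cycle.

**2020 MSC:** 68Q32, 68T05, 91B14.

## 1. Introduction

An ontology organizes concepts as the vertices of a graph, and an ontology function gives each vertex a real score. In the multi-dividing approach, also known as multipartite ranking, the vertices are split into ordered rates. A good function scores each rate above the later ones. Since ontology data are often distorted, one would like to learn a function that resists perturbation as well as the best member of a given function space.

Gao and Farahani [8] proved generalization bounds for multi-dividing learning with convex losses. Gao and Zhou [9] allowed each vertex to move in its own neighborhood. They bounded the perturbed risk by the clean empirical risk, sampling terms, and a term proportional to the perturbation radius. They left the heterogeneous case open, giving two motivations: different users build different ontologies, and a single rotation or affine map may alter an entire dataset.

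More is known for classification. Montasser et al. [16] showed that VC classes are learnable under pointwise perturbations, provided the output may lie outside the class. Montasser [15] obtained sample complexity linear in the VC dimension. Hanneke and Shaeiri [12] proved that the optimal rates are those of unperturbed learning. Ahmadi et al. [1] let the adversary choose among boundedly many distributions for each example. Montasser et al. [17] treated a common transformation of all examples, assuming that the class composed with the transformations has finite VC dimension. In all these results the learner approaches the optimal risk.

We show that this can be impossible in ranking, and we find exactly what can be achieved instead. Let $\mathcal F$ be a function space on a countable vertex set whose comparisons have finite VC dimension. We define a number $\kappa(\mathcal F)\in[1,\infty]$ through cycles of supermajority votes among members of $\mathcal F$, and prove the following for the misranking loss.

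- If the optimal perturbed risk is at most $\theta$, the best risk attainable in the large-sample limit, under the worst perturbation rule, is $\min\{1,\kappa(\mathcal F)\theta\}$ (Theorem 4.1).
- For linear functions of $p\geqslant 2$ features, $\kappa=p$ (Theorem 4.2). If nuisance coordinates are present, the same obstruction arises in the model with i.i.d. vertices and a common affine change of the test distribution (Corollary 4.3).
- For networks with three ReLU units, $\kappa=\infty$ (Proposition 4.4).

The obstruction is transitivity. A lottery over members of $\mathcal F$ can approach the optimal risk, but it cannot be converted into one ranking without loss. Several earlier ideas are related to this. Greenberg [11] found the quota that prevents cycles in spatial voting. Bousquet et al. [6] used supermajority votes, through their projection number, to study proper learning. Alon et al. [3] used Condorcet cycles in a query model for learning rankings. To our knowledge, no earlier result identifies a voting parameter with an optimal statistical approximation factor.

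Section 2 describes the setting. Section 3 introduces $\kappa$ and proves the intermediate results. Section 4 contains the main theorems, and Section 5 discusses their limits.

## 2. Setting

### 2.1. Multi-dividing samples

Let $V$ be a countable vertex space, such as $\mathbb Q^p$. An ordered pair $(u,v)$ expresses the requirement that $u$ be scored above $v$. A function $f:V\to\mathbb R$ *errs* on the pairs in
$$B(f)=\{(u,v)\in V^2: f(u)\leqslant f(v)\}.$$
Throughout, $\mathcal F\subseteq\mathbb R^V$ contains a nonconstant function, and $\{B(f):f\in\mathcal F\}$ has VC dimension at most $d$, where $1\leqslant d<\infty$.

A *division* is a tuple $(S^1,\dots,S^k)$ of $k\geqslant2$ nonempty lists $S^a=(v^a_1,\dots,v^a_{n_a})$. The empirical risk of $f$ on it is
$$\binom k2^{-1}\sum_{a<b}\frac1{n_an_b}\sum_{i=1}^{n_a}\sum_{j=1}^{n_b}\mathbf I\big(f(v_i^a)\leqslant f(v_j^b)\big).$$
A tree-shaped ontology has a division at each branching vertex. We therefore define a *sample*, or dataset, $S$ to be a nonempty finite list of divisions, and let $\widehat R_S(f)$ be the average of their empirical risks. Thus
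$$\widehat R_S(f)=\nu_S(B(f))$$
for a finitely supported probability measure $\nu_S$ on $V^2$. A list of ordered pairs is a sample, each pair being a division with two one-vertex rates. The set $\mathcal S$ of all samples is countable.

### 2.2. Dataset-level perturbation

A *perturbation rule* $\mathcal N$ assigns to each $S\in\mathcal S$ a set $\mathcal N(S)\subseteq\mathcal S$ containing $S$. For a distribution $\mathcal D$ on $\mathcal S$, put
$$\ell(f,S)=\sup_{S'\in\mathcal N(S)}\widehat R_{S'}(f),\qquad R(f)=\mathbb E_{S\sim\mathcal D}\,\ell(f,S),\qquad R^*=\inf_{f\in\mathcal F}R(f).$$
One draw from $\mathcal D$ represents the data of one user. Nothing is assumed about its size or the joint distribution of its vertices.

The loss $\ell$ is a pairwise analogue of the loss in [1]. It includes the perturbation of [9]: write $S$ as a list of pairs and move the first vertex of each pair within its neighborhood. It also includes the rate-wise affine changes $v_i^a\mapsto\vartheta^av_i^a+\varpi^a$ mentioned in the open problem of [9].

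A *learner* knows $\mathcal F$ and $\mathcal N$ and receives independent samples $S_1,\dots,S_n\sim\mathcal D$. It may use randomness, and returns an arbitrary function $\widehat g:V\to\mathbb R$. For $\theta\in[0,1]$, define
$$M_n(\mathcal N,\theta)=\inf_{\text{learners}}\ \sup_{\mathcal D:\,R^*\leqslant\theta}\ \mathbb E\,R(\widehat g).$$

## 3. Preliminaries

### 3.1. New concepts and remarks

A *profile* is a finitely supported probability measure $\mu$ on $\mathcal F$. For $e\in V^2$, write
$$\mu[e]=\mu\{f:e\in B(f)\}.$$
For $C\geqslant1$, call $\mu$ *$C$-acyclic* if the directed graph on $V$ with edge set $\{e:\mu[e]<1/C\}$ has no directed cycle. Its edges are the comparisons supported by more than a $1-1/C$ share of the vote.

**Definition 3.1.** The *local Condorcet number* $\kappa(\mathcal F)$ is the infimum of all $C\geqslant1$ with the following property. There is $K\geqslant 1$ such that every profile $\mu$ admits a $C$-acyclic profile $\mu'\leqslant K\mu$. We set $\inf\emptyset=\infty$.

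In voting terms, one may discard all but a fixed fraction of the voters before counting. If $\mu'\leqslant K\mu$ is $C$-acyclic, then $\mu$ is $CK$-acyclic. Hence $\kappa$ is finite exactly when some quota below unanimity never produces a cycle on $\mathcal F$. The value of $\kappa$ does depend on the freedom to discard voters. For example, every finite space has $\kappa=1$.

An acyclic relation extends to a linear order, and a countable linear order embeds in $\mathbb R$. So for each $C$-acyclic $\mu$ there is a function $g$ that errs only on pairs with $\mu[e]\geqslant 1/C$. This function satisfies
$$\widehat R_S(g)\leqslant C\,\mathbb E_{f\sim\mu}\widehat R_S(f)\qquad\text{for every }S\in\mathcal S.\tag{3.1}$$
In the other direction, every function errs on some edge of every directed cycle.

Our lower bounds use the following structure.

**Definition 3.2.** An *$(N,r,\beta)$-obstruction* consists of $f_1,\dots,f_N\in\mathcal F$, not necessarily distinct, and a family of samples called *tests*, such that:

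1. for every test $Q$, the set $X_Q=\{t\in[N]:\widehat R_Q(f_t)>\beta\}$ has at most $r$ elements;
2. for every $g:V\to\mathbb R$, some test has $\widehat R_Q(g)=1$;
3. infinitely many samples $S$ are *neutral*, meaning that $\widehat R_S(f_t)=0$ for all $t$.

A number $\beta\in[0,1]$ is *forced* if, for some fixed integer $r\geqslant1$, such obstructions exist for all $N$.

The letter $c$ denotes absolute constants. We use four standard facts.

**(F1)** Let $\mathcal A$ be a set family of VC dimension at most $d$, and let $\sigma_i$ be independent uniform signs. For any points $x_1,\dots,x_m$,
$$\mathbb E\sup_{A\in\mathcal A}\sum_i\sigma_i\mathbf I(x_i\in A)\leqslant c\sqrt{dm}.$$
The empirical measure $P_m$ of $m$ independent draws from $P$ satisfies $\mathbb E\sup_A|P_m(A)-P(A)|\leqslant c\sqrt{d/m}$. See [5, Section 3].

**(F2)** Such a family has at most $(j+1)^d$ traces on $j$ points [5]. Its dual has VC dimension less than $2^{d+1}$ [4].

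**(F3)** Applying a $1$-Lipschitz function to each coordinate does not increase $\mathbb E\sup_{x\in A}\sum_i\sigma_ix_i$, for bounded $A\subseteq\mathbb R^m$ [20, Chapter 26].

**(F4)** If $\widehat g$ minimizes the total loss on $m$ fresh samples over a finite set $G$, then Hoeffding's lemma gives $\mathbb ER(\widehat g)\leqslant\min_{g\in G}R(g)+\sqrt{(\log|G|)/m}$.

### 3.2. Intermediate results

We first learn a profile. The construction and its leave-one-out analysis adapt the binomial bagging of Hanneke and Shaeiri [12]; see also [15]. We add a mark $y$ to each sample, which will let the guarantee survive the discarding of voters.

For a marked sample $Z=(S,y)$, with $y$ in a finite subset of $[0,1]$, set
$$\psi(f,Z)=(\ell(f,S)-y)_+,\qquad \Psi(\mu,Z)=\sup_{S'\in\mathcal N(S)}\mathbb E_{f\sim\mu}\big(\widehat R_{S'}(f)-y\big)_+ .$$
Let $\emptyset\neq\mathcal F'\subseteq\mathcal F$. For each finite multiset of marked samples, fix a member of $\mathcal F'$ whose total $\psi$-loss is within $1$ of the infimum. Given $Z_1,\dots,Z_m$, let $f_I$ be the function chosen for $(Z_i)_{i\in I}$. The *bagged profile* is the law of $f_I$ for a uniformly random subset $I\subseteq[m]$.

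**Lemma 3.3.** *If $Z_1,\dots,Z_m,Z$ are i.i.d., the bagged profile $\mu$ satisfies*
$$\mathbb E\,\Psi(\mu,Z)\leqslant\inf_{f\in\mathcal F'}\mathbb E\,\psi(f,Z)+c\sqrt{d/m}.$$

*Proof.* Fix $Z_1,\dots,Z_{m+1}$ and $f\in\mathcal F'$. Let $\mu_i$ be the bagged profile built without $Z_i$. Choose $S_i'\in\mathcal N(S_i)$ attaining $\Psi(\mu_i,Z_i)$ to within $1/(m+1)$, and put
$$\varphi_i(h)=(\widehat R_{S_i'}(h)-y_i)_+\leqslant\psi(h,Z_i).$$
Let $I$ be a uniform subset of $[m+1]$, with $\sigma_i=-1$ for $i\in I$ and $\sigma_i=1$ otherwise. Given $i\notin I$, the law of $f_I$ is $\mu_i$. Hence
$$\begin{aligned}
\sum_i\Psi(\mu_i,Z_i)&\leqslant1+2\,\mathbb E_I\sum_{i\notin I}\varphi_i(f_I)\\
&=1+2\,\mathbb E_I\sum_{i\in I}\varphi_i(f_I)+2\,\mathbb E_I\sum_i\sigma_i\varphi_i(f_I)\\
&\leqslant3+\sum_i\psi(f,Z_i)+2\,\mathbb E_\sigma\sup_{h\in\mathcal F}\sum_i\sigma_i\varphi_i(h).
\end{aligned}$$
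Draw $e_i\sim\nu_{S_i'}$ independently. By (F3), Jensen's inequality and (F1), the last expectation is at most
$$\mathbb E_{e,\sigma}\sup_{h\in\mathcal F}\sum_i\sigma_i\mathbf I(e_i\in B(h))\leqslant c\sqrt{d(m+1)}.$$
Divide by $m+1$, take expectations, and use exchangeability. □

The next two lemmas turn obstructions into lower bounds. Indexing examples by sets of hypotheses is a device used against proper learners in [16].

**Lemma 3.4.** *Let $n,r\geqslant1$, $0<\eta<1$, $q=\eta/(2r)$ and $N\geqslant q^{-(n+1)}$. Let $t$ be uniform on $[N]$. Given $t$, let $U_1,\dots,U_n,U$ be independent subsets of $[N]$, each containing $t$ and containing every other element independently with probability $q$. If a set $X\subseteq[N]$ with $|X|\leqslant r$ is computed from $U_1,\dots,U_n$ and independent randomness, then $\mathbb P(X\cap U\neq\emptyset)\leqslant\eta$.*

*Proof.* Put $J=U_1\cap\dots\cap U_n$. The likelihood of the observations is the same for all values of $t$ in $J$ and is zero for the others. So the posterior law of $t$ is uniform on $J$. Since $|J|-1$ is binomial with parameters $N-1$ and $q^n$,
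$$\mathbb P(t\in X)\leqslant r\,\mathbb E\frac1{|J|}\leqslant\frac r{Nq^n}\leqslant\frac\eta2 .$$
The probability that $U$ meets $X\setminus\{t\}$ is at most $rq=\eta/2$. □

**Lemma 3.5.** *For every countable set of forced numbers, there is one perturbation rule $\mathcal N$ such that*
$$M_n(\mathcal N,\theta)\geqslant\min\{1,\theta/\beta\}$$
*for all $n$, all $\theta$, and all $\beta$ in the set. For $\beta=0$ the right side is read as $1$.*

*Proof.* Fix an obstruction for each pair $(\beta,N)$. For each obstruction, choose neutral samples $S_*$ and $S_U$, $U\subseteq[N]$. There are countably many obstructions, and each needs finitely many of its infinitely many neutral samples. We may therefore make all the chosen samples distinct. Define
$$\mathcal N(S_U)=\{S_U\}\cup\{Q: Q\text{ is a test of this obstruction and }X_Q\cap U=\emptyset\},$$
and let $\mathcal N(S)=\{S\}$ for all other samples.

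Given $\beta,\theta,n,\eta$, take $N$ as in Lemma 3.4 and put $\alpha=\min\{1,\theta/\beta\}$. Let $\mathcal D_t$ produce $S_*$ with probability $1-\alpha$. Otherwise let it produce $S_U$, with $U$ drawn as in Lemma 3.4 given $t$. Since $t\in U$, every test in $\mathcal N(S_U)$ has $t\notin X_Q$. Thus $R(f_t)\leqslant\alpha\beta\leqslant\theta$ under $\mathcal D_t$.

Now let $t$ be uniform and let $\widehat g$ be the output of any learner. Let $Q$ be the first test, in a fixed enumeration, with $\widehat R_Q(\widehat g)=1$. The training data can be simulated from $U_1,\dots,U_n$ and independent coins, so Lemma 3.4 applies to $X_Q$. It gives
$$\mathbb ER(\widehat g)\geqslant\alpha\,\mathbb P(X_Q\cap U=\emptyset)\geqslant\alpha(1-\eta).$$
The same bound holds for some fixed $t$, and $\eta$ is arbitrary. □

The last lemma passes from exceptional sets of small measure to exceptional sets of bounded size.

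**Lemma 3.6.** *Fix an integer $s\geqslant1$ and $\beta\in[0,1)$. Suppose that for every integer $K\geqslant1$ there is a profile $\mu$ with the following property: for every $g:V\to\mathbb R$, some list $Q$ of $s$ pairs from $B(g)$ has*
$$\mu\{f:\widehat R_Q(f)>\beta\}\leqslant1/K.$$
*Then $\beta$ is forced.*

*Proof.* For a list $Q$ of $s$ pairs, write $E_Q=\{f\in\mathcal F:\widehat R_Q(f)>\beta\}$. Put $D=s2^{d+1}$ and $r=2D$. The set $E_Q$ is determined by $s$ members of the dual family. By (F2), the sets $E_Q$ have at most $(j+1)^D$ traces on any $j$ functions. In particular, their VC dimension is bounded in terms of $D$.

Take $K$ large and the corresponding $\mu$. Call $Q$ *light* if $\mu(E_Q)\leqslant1/K$. Apply (F1) to $K$ independent draws from $\mu$. This yields $h_1,\dots,h_K$ such that
$$|\{i:h_i\in E_Q\}|\leqslant c_D\sqrt K\qquad\text{for every light }Q,$$
where $c_D$ depends only on $D$.

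Call an $(r+1)$-subset of $[K]$ *bad* if all its functions lie in $E_Q$ for one light $Q$. The fraction of $(r+1)$-subsets that are bad is at most
$$\frac{(K+1)^D(c_D\sqrt K)^{2D+1}}{\binom K{2D+1}}=O(K^{-1/2}).$$
Fix $N$. For large $K$, a union bound shows that some subset of $[K]$ of size $sN+r$ contains no bad subset. Keep these functions and take the light lists as tests. Conditions 1 and 2 of Definition 3.2 hold.

Finally, fix one light $Q$. At least $sN$ of the retained functions lie outside $E_Q$. Since $\beta<1$, each of them is correct on some pair of $Q$. Hence $N$ of them are correct on the same pair. Keep only those. All lists of copies of that pair are neutral, so condition 3 holds as well. □

## 4. Main results and proofs

When $\kappa=\infty$, we read $\kappa\theta$ as $\infty$ for every $\theta$, including $\theta=0$.

**Theorem 4.1.** *Let $V$ and $\mathcal F$ satisfy the assumptions of Section 2.1, and put $\kappa=\kappa(\mathcal F)$.*

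*(i) For every $C>\kappa$ there is $K=K(\mathcal F,C)$ such that, for every perturbation rule and every $n\geqslant2$, some learner satisfies, for all $\mathcal D$,*
$$\mathbb ER(\widehat g)\leqslant CR^*+c\,\big(CK\sqrt d+\sqrt{\log n}\big)\,n^{-1/4}.$$

*(ii) There is a perturbation rule $\mathcal N$ with $M_n(\mathcal N,\theta)\geqslant\min\{1,\kappa\theta\}$ for all $n$ and $\theta$.*

*Consequently,*
$$\max_{\mathcal N}\ \limsup_{n\to\infty}M_n(\mathcal N,\theta)=\min\{1,\kappa\theta\}.$$
*In particular, the case $R^*=0$ is learnable under every perturbation rule if and only if $\kappa<\infty$.*

*Proof of Theorem 4.1.* (i) Increasing $C$ preserves $C$-acyclicity, so Definition 3.1 supplies a constant $K$ for the given $C$. Put $m=\lfloor\sqrt n\rfloor$. Following the enumerate-and-validate principle of Hopkins et al. [13], the learner tries every vector $\mathbf y\in\{0,1/m,\dots,1\}^m$. For each one it does the following.

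1. It builds the bagged profile $\mu_{\mathbf y}$ from $(S_1,y_1),\dots,(S_m,y_m)$, with $\mathcal F'=\mathcal F$.
2. It chooses a $C$-acyclic profile $\mu'_{\mathbf y}\leqslant K\mu_{\mathbf y}$.
3. It chooses $g_{\mathbf y}$ satisfying (3.1) for $\mu'_{\mathbf y}$.

It returns the $g_{\mathbf y}$ with the least total loss on the remaining $n-m\geqslant n/2$ samples.

Fix $f\in\mathcal F$ and put $y(S)=\lceil m\,\ell(f,S)\rceil/m$. One of the vectors tried is $\mathbf y=(y(S_1),\dots,y(S_m))$. The corresponding marked samples are i.i.d., and $\psi(f,(S,y(S)))=0$ for all $S$. For a fresh $S\sim\mathcal D$, Lemma 3.3 gives
$$\mathbb E\,\Psi\big(\mu_{\mathbf y},(S,y(S))\big)\leqslant c\sqrt{d/m}.$$
For every $S'\in\mathcal N(S)$,
$$\begin{aligned}
\widehat R_{S'}(g_{\mathbf y})&\leqslant C\,y(S)+C\,\mathbb E_{h\sim\mu'_{\mathbf y}}\big(\widehat R_{S'}(h)-y(S)\big)_+\\
&\leqslant C\,y(S)+CK\,\Psi\big(\mu_{\mathbf y},(S,y(S))\big).
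\end{aligned}$$
Thus $K$ multiplies only the vanishing term. Taking the supremum over $S'$ and then expectations yields
$$\mathbb ER(g_{\mathbf y})\leqslant CR(f)+C/m+cCK\sqrt{d/m}.$$
By (F4), validation adds at most $\sqrt{2m\log(m+1)/n}$. Take the infimum over $f$.

(ii) By Lemma 3.5, it suffices to find forced numbers tending to $1/\kappa$ when $\kappa$ is finite, and to show that $0$ is forced when $\kappa=\infty$.

*Case $\kappa=1$.* Choose $f\in\mathcal F$ and vertices with $f(u)>f(v)$. Take all $f_t=f$ and the two tests $(u,v)$ and $(v,u)$. Lists of copies of $(u,v)$ are neutral, so $1$ is forced.

*Case $\kappa=\infty$.* For every $K$, some profile $\mu$ is not $K$-acyclic. Every $g$ errs on an edge $e$ of the resulting cycle, and $\mu[e]<1/K$. Lemma 3.6 with $s=1$ shows that $0$ is forced.

*Case $1<\kappa<\infty$.* Let $1/\kappa<\beta<1$, and choose $C$ with $1/\beta<C<\kappa$. For every $K$ there is a profile $\mu$ such that no member of the polytope
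$$\mathcal P=\{\mu':\mu'\text{ is a profile and }\mu'\leqslant K\mu\}$$
is $C$-acyclic.

Fix $g:V\to\mathbb R$. For each $\mu'\in\mathcal P$, some $e\in B(g)$ has $\mu'[e]<1/C$, because $g$ errs somewhere on every cycle. The pairs in $B(g)$ produce only finitely many error patterns on the support of $\mu$. The minimax theorem therefore gives a finitely supported probability measure $\nu$ on $B(g)$ with
$$\mathbb E_{f\sim\mu'}\,\nu(B(f))\leqslant1/C\qquad\text{for all }\mu'\in\mathcal P.\tag{4.1}$$
Let $A=\{f:\nu(B(f))>1/C\}$. If $\mu(A)\geqslant1/K$, then $\mu(\cdot\mid A)$ lies in $\mathcal P$ and violates (4.1). Hence $\mu(A)<1/K$.

We now sparsify $\nu$, as in [18]. By (F1), there is a list $Q$ of $s$ pairs from its support with
$$\sup_{f\in\mathcal F}\big|\widehat R_Q(f)-\nu(B(f))\big|\leqslant\beta-1/C,$$
where $s$ depends only on $d$ and $\beta-1/C$. Then $\{f:\widehat R_Q(f)>\beta\}\subseteq A$. Since $s$ is independent of $K$ and $g$, Lemma 3.6 shows that $\beta$ is forced. □

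For linear functions we can compute $\kappa$, improve the remainder, and realize the lower bound by affine maps of a single division.

**Theorem 4.2.** *Let $p\geqslant2$.*

*(i) Let $\mathcal F=\{v\mapsto w\cdot\Phi(v):w\in\mathbb R^p\}$ for a nonconstant map $\Phi:V\to\mathbb R^p$. For every perturbation rule and $n\geqslant2$, some learner with output in $\mathcal F$ satisfies, for all $\mathcal D$,*
$$\mathbb ER(\widehat g)\leqslant pR^*+c\,p\sqrt{p/n}.$$

*(ii) Let $V=\mathbb Q^p$ and $\Phi(v)=v$. Then $\kappa(\mathcal F)=p$, and there is a rule $\mathcal N$ with*
$$M_n(\mathcal N,\theta)\geqslant\min\{1,p\theta\}\qquad\text{for all }n,\theta.$$
*In this lower bound every sample $S$ is one division with $k=2$, $n_1=p$ and $n_2=1$, and $\mathcal N(S)$ is a finite set of affine images of $S$.*

*Proof of Theorem 4.2.* (i) Homogeneous half-spaces in $\mathbb R^p$ have VC dimension $p$, so we may take $d=p$. Split the weight vectors into three cells: the zero vector, those whose first nonzero coordinate is positive, and those whose first nonzero coordinate is negative.

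Let $\mu$ be a profile whose weights lie in one nonzero cell. For small $\varepsilon>0$ and a suitable sign, $\xi=\pm(1,\varepsilon,\dots,\varepsilon^{p-1})$ has positive inner product with all these weights. Positive scaling does not change $B(f)$, so we may place them in the hyperplane $H=\{w:w\cdot\xi=1\}$.

Since $\dim H=p-1$, the centerpoint theorem [19] gives $\bar w\in H$ such that every closed half-space of $H$ containing $\bar w$ has mass at least $1/p$. Put $g=\bar w\cdot\Phi$. If $g$ errs on $(u,v)$, then $\{w\in H:w\cdot(\Phi(u)-\Phi(v))\leqslant0\}$ is such a half-space or is all of $H$. Thus $\mu[(u,v)]\geqslant1/p$, and $g$ satisfies (3.1) with $C=p$. This is essentially Greenberg's bound [11]. For the zero cell, take $g=0$.

In each cell, apply Lemma 3.3 to the first $\lfloor n/2\rfloor$ samples with all marks equal to $0$, and convert the bagged profile as above. Then $\ell(g,S)\leqslant p\,\Psi(\mu,(S,0))$. Selecting among the three functions by (F4) proves (i).

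(ii) We construct an $(N,p-1,1/p)$-obstruction for every $N$. Let $\delta_1,\dots,\delta_p$ be the unit vectors, put $\lambda=p+1$, and set
$$w_t=(1,\lambda^{2t},\lambda^{4t},\dots,\lambda^{2(p-1)t}),\qquad f_t(v)=w_t\cdot v,\qquad t\in[N].$$
Rapidly stretched configurations of this kind were used for related depth problems by Bukh et al. [7].

*Step 1: one cycle for each interval partition.* Let $0=\tau_0\leqslant\tau_1\leqslant\dots\leqslant\tau_p=N$ be integers. The integer intervals $I_j=(\tau_{j-1},\tau_j]$, some possibly empty, partition $[N]$. Define $\xi\in\mathbb Q^p$ and $z_1,\dots,z_p\in\mathbb Q^p$ by
$$\xi_1=1,\qquad \xi_{j+1}=\xi_j\lambda^{-2\tau_j-1},\qquad z_j=\xi-p\,\xi_j\delta_j .$$
The $z_j$ are distinct and sum to zero.

Write $m_j(t)=\xi_j\lambda^{2(j-1)t}$. Then
$$\frac{m_{j+1}(t)}{m_j(t)}=\lambda^{2(t-\tau_j)-1},\qquad w_t\cdot z_i=\sum_{l=1}^pm_l(t)-p\,m_i(t).$$
If $t\in I_j$, the first identity gives $m_j(t)\geqslant\lambda m_i(t)$ for all $i\neq j$. The second then gives $w_t\cdot z_j<0$, and $w_t\cdot z_i>0$ for $i\neq j$. Therefore
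$$\{t\in[N]:w_t\cdot z_j\leqslant0\}=I_j.\tag{4.2}$$

*Step 2: errors of an arbitrary function at a common vertex.* Let $W$ be the finite set of all vectors $z_j$ arising from all partitions. Fix any $g:\mathbb Q^p\to\mathbb R$. Among the subsets $Y\subseteq W$ maximizing $g(\sum_{z\in Y}z)$, choose one of least size, and put $x_0=\sum_{z\in Y}z$.

By maximality, $g$ errs on $(x_0+z,x_0)$ for every $z\in W\setminus Y$. By minimality, $Y$ does not contain all $p$ vectors of any one partition, since removing them would leave $x_0$ unchanged. Define
$$\mathcal I=\big\{\{t:w_t\cdot z\leqslant0\}:z\in W\setminus Y\big\}.$$
By (4.2), every partition from Step 1 has a part in $\mathcal I$.

*Step 3: nearly disjoint error sets.* We claim that $\mathcal I$ has $p$ members, repetitions allowed, such that at most $p-1$ indices lie in more than one of them. If $\emptyset\in\mathcal I$, take it $p$ times.

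Otherwise put $\tau_0=0$. For $j=1,\dots,p$, let $\tau_j$ be the largest integer in $[\tau_{j-1},N]$ with $(\tau_{j-1},\tau_j]\notin\mathcal I$. It exists because $\emptyset\notin\mathcal I$. If $\tau_p=N$, we would have a partition with no part in $\mathcal I$. So $\tau_p<N$, and maximality gives
$$(\tau_{j-1},\tau_j+1]\in\mathcal I,\qquad j=1,\dots,p.$$
These intervals can overlap only at $\tau_1+1,\dots,\tau_{p-1}+1$, which proves the claim.

Let $z'_1,\dots,z'_p\in W\setminus Y$ have these error sets, and put $x_j=x_0+z'_j$. The division
$$Q=\big((x_1,\dots,x_p),(x_0)\big)$$
has $\widehat R_Q(g)=1$. It also has $\widehat R_Q(f_t)\leqslant1/p$ for all but at most $p-1$ indices $t$. As $g$ varies, finitely many such divisions arise. These are our tests.

*Step 4: affine realization.* For every rational $\rho>0$, the division $((\rho\delta_1,\dots,\rho\delta_p),(0))$ is neutral. Hence $1/p$ is forced. Use these neutral samples in Lemma 3.5. Their $p+1$ vertices are affinely independent, so every test is an affine image of each of them. This proves the stated lower bound. Comparing it and part (i) with Theorem 4.1, for small $\theta>0$, gives $\kappa=p$. □

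We next return to the sampling model of [9], in which the vertices of rate $a$ are i.i.d. with law $\mathcal D^a$ and the rates are independent. Let $\mathcal T$ be a family of tuples $T=(T^1,\dots,T^k)$ of maps $V\to V$, containing the identity tuple. Let $S$ be a random division with $m$ vertices per rate, and let $TS$ result from applying $T^a$ to rate $a$. Put
$$R^{\mathcal T}(f)=\sup_{T\in\mathcal T}\mathbb E\,\widehat R_{TS}(f),\qquad R_m^{\mathcal T}(f)=\mathbb E\sup_{T\in\mathcal T}\widehat R_{TS}(f).$$
The first quantity does not depend on $m$ and is the ranking analogue of the risk in [17]. The second also lets the transformation depend on the test set, so it is at least as large.

**Corollary 4.3.** *Let $p\geqslant2$.*

*(i) For $\mathcal F$ as in Theorem 4.2(i), any $\mathcal T$, $m\geqslant1$ and $n\geqslant2$, some learner using $mn$ vertices per rate satisfies*
$$\mathbb ER^{\mathcal T}(\widehat g)\leqslant p\inf_{f\in\mathcal F}R_m^{\mathcal T}(f)+c\,p\sqrt{p/n}.$$

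*(ii) Let $k=2$, $n\geqslant1$ and $0<\eta<1$. There are a dimension $P$ and a finite family $\mathcal T$ of affine maps of $\mathbb Q^P$, each applied to both rates, with the following property. For every learner using $n$ vertices per rate, there are $\mathcal D^1,\mathcal D^2$ and a linear function $f$ of the first $p$ coordinates such that*
$$\mathbb ER^{\mathcal T}(\widehat g)\geqslant1-\eta,\qquad R^{\mathcal T}(f)\leqslant\frac1p,\qquad R_m^{\mathcal T}(f)\leqslant\frac1p+\frac1{\sqrt m}\quad\text{for all }m.$$

*Proof.* (i) Group the vertices into $n$ divisions and apply Theorem 4.2(i) with $\mathcal N(S)=\{TS:T\in\mathcal T\}$. For this rule, $R=R_m^{\mathcal T}\geqslant R^{\mathcal T}$.

(ii) Use the obstruction just constructed, with $N$ as in Lemma 3.4 for $r=p-1$. Add a coordinate for each pair $(U,j)$ with $U\subseteq[N]$ and $j\in[p]$, and put $v_{U,j}=(\delta_1,\delta_{U,j})$. Rate $2$ is concentrated at the origin. Given $t$, rate $1$ produces $v_{U,j}$, with $U$ as in Lemma 3.4 and $j$ independent and uniform.

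The $v_{U,j}$ are linearly independent. So for each test $Q=((x_1,\dots,x_p),(x_0))$ there is an affine map with
$$T_Q(0)=(x_0,0),\qquad T_Q(v_{U,j})=\begin{cases}(x_j,0),&U\cap X_Q=\emptyset,\\(x_0+\delta_1,0),&\text{otherwise.}\end{cases}$$
Let $\mathcal T$ consist of these maps and the identity.

The function $f_t$ makes no errors under the identity, or under $T_Q$ when $t\in X_Q$. Under any other $T_Q$, it errs for at most one value of $j$. Hence $R^{\mathcal T}(f_t)\leqslant1/p$. If $\widehat\pi_j$ is the frequency of $j$ among $m$ draws, then
$$R_m^{\mathcal T}(f_t)\leqslant\mathbb E\max_j\widehat\pi_j\leqslant\frac1p+\Big(\sum_j\operatorname{Var}\widehat\pi_j\Big)^{1/2}\leqslant\frac1p+\frac1{\sqrt m}.$$

Finally, choose a test $Q$ on which $x\mapsto\widehat g(x,0)$ has risk $1$. Under $T_Q$, the function $\widehat g$ errs whenever $U\cap X_Q=\emptyset$. By Lemma 3.4, its expected risk is at least $1-\eta$ on average over $t$, and hence for some $t$. □

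We finish with the two ends of the range of $\kappa$. The Littlestone dimension of $\{B(f):f\in\mathcal F\}$ is the supremum of the depths of complete binary trees, with internal nodes labeled by pairs, in which the error pattern along every branch is realized by some $f$.

**Proposition 4.4.**

*(i) If this Littlestone dimension is finite, then $\kappa=1$. If it is infinite and all members of $\mathcal F$ are injective, then $\kappa\geqslant2$.*

*(ii) Let $V=\mathbb Z$, and let $\mathcal F$ consist of all networks $v\mapsto\sum_{i=1}^3\alpha_i(\beta_iv+\gamma_i)_+$ with real parameters. Then $d$ is finite and $\kappa=\infty$. Hence some rule has $M_n(\mathcal N,0)=1$ for every $n$.*

*Proof.* (i) Suppose the dimension is $L<\infty$, and let $0<\varepsilon<1/3$. We use the splitting argument of Malliaris and Shelah [14]. While some pair has $\varepsilon\leqslant\mu[e]\leqslant1-\varepsilon$, split the support according to whether $f$ errs on $e$. One part has smaller Littlestone dimension than the support, and we condition on that part.

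After at most $L$ steps we obtain $\mu'\leqslant\varepsilon^{-L}\mu$ with $\mu'[e]\notin[\varepsilon,1-\varepsilon]$ for all $e$. Since
$$\mu'[(u,x)]\leqslant\mu'[(u,v)]+\mu'[(v,x)],$$
the irreflexive relation $\{e:\mu'[e]<1-\varepsilon\}=\{e:\mu'[e]<\varepsilon\}$ is transitive. So $\mu'$ is $(1-\varepsilon)^{-1}$-acyclic. Let $\varepsilon\to0$.

Suppose instead that the dimension is infinite. By the Shelah–Hodges theorem (see [2]), for every $N$ there are $f_1,\dots,f_N$ and $e_1,\dots,e_N$ with $e_j\in B(f_t)$ exactly when $t\leqslant j$. Let $\mu$ be uniform on these functions and let $\mu'\leqslant K\mu$, where $N>2K$. Some $j<N$ has $1/2\leqslant\mu'[e_j]\leqslant1/2+K/N$. By injectivity, the reverse of $e_j$ has error share at most $1/2$. For any $C<2$ and large $N$, this two-cycle shows that $\mu'$ is not $C$-acyclic.

(ii) A comparison $f(u)\leqslant f(v)$ is a Boolean combination of boundedly many polynomial inequalities of bounded degree in nine parameters. So $d$ is finite by [10]. For $N\geqslant2$ and $t\in[N]$, take
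$$f_t(v)=-v_++N(v-t)_+-N(v-t-1)_+ .$$
On $[N]$ this equals $-v+N\,\mathbf I(v>t)$. On the cycle $(1,2),\dots,(N-1,N),(N,1)$, the function $f_t$ errs only on the edge leaving $t$. If $\mu$ is uniform on these functions, every $\mu'\leqslant K\mu$ has $\mu'[e]\leqslant K/N$ along the whole cycle. Since $N$ is arbitrary, $\kappa=\infty$. Theorem 4.1(ii) gives the last assertion. □

## 5. Conclusion, discussion, and open problems

We formulated the heterogeneity problem of [9] as learning from independent datasets that are perturbed as a whole. In this setting, finite VC dimension does not guarantee that the optimal perturbed risk can be approached. The best worst-case guarantee is the optimal risk multiplied by the local Condorcet number, which for linear functions is the number of features.

The factor is the cost of committing to one ontology function. Lemma 3.3 with zero marks shows that a lottery achieves $R^*+c\sqrt{d/n}$, provided the function is drawn after the perturbation is chosen. For a published ontology function, the perturbation can depend on the function, and this remedy is unavailable.

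The results have several limits. The lower bounds use specially constructed perturbation rules, and a particular rule may be much easier. The lower bound for general spaces uses samples with many divisions, although the linear one needs only a single division. Dependence between different datasets is not treated. The learners are not claimed to be computationally efficient, and the remainder terms are not claimed to be optimal.

Three problems remain open.

1. Can the remainder in Theorem 4.1(i) be reduced to order $n^{-1/2}$ for every $C>\kappa$?
2. Which real numbers occur as $\kappa(\mathcal F)$? Proposition 4.4 excludes the interval $(1,2)$ for injective functions.
3. What is the optimal factor for a given pair $(\mathcal F,\mathcal N)$?

## References

[1] S. Ahmadi, S. Bhandari, A. Blum, C. Dan, P. Jain, *Distributional adversarial loss*, arXiv:2406.03458 (2024).

[2] N. Alon, R. Livni, M. Malliaris, S. Moran, *Private PAC learning implies finite Littlestone dimension*, Proc. STOC (2019).

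[3] N. Alon, S. Moran, S. Moran, *Sorting from counterexamples*, arXiv:2608.21579 (2026).

[4] P. Assouad, *Densité et dimension*, Ann. Inst. Fourier, **33** (1983), 233–282.

[5] S. Boucheron, O. Bousquet, G. Lugosi, *Theory of classification: a survey of some recent advances*, ESAIM Probab. Stat., **9** (2005), 323–375.

[6] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy, *Proper learning, Helly number, and an optimal SVM bound*, Proc. COLT (2020), 582–609.

[7] B. Bukh, J. Matoušek, G. Nivasch, *Stabbing simplices by points and flats*, Discrete Comput. Geom., **43** (2010), 321–338.

[8] W. Gao, M. R. Farahani, *Generalization bounds and uniform bounds for multi-dividing ontology algorithms with convex ontology loss function*, Comput. J., **60** (2017), 1289–1299.

[9] W. Gao, J. Zhou, *Theoretical analysis of perturbation multi-dividing ontology learning algorithm*, J. Math. Computer Sci., **39** (2025), 325–337.

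[10] P. W. Goldberg, M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Mach. Learn., **18** (1995), 131–148.

[11] J. Greenberg, *Consistent majority rules over compact sets of alternatives*, Econometrica, **47** (1979), 627–636.

[12] S. Hanneke, A. Shaeiri, *Adversarially robust PAC learning with optimal VC rates*, arXiv:2609.24260 (2026).

[13] M. Hopkins, D. M. Kane, S. Lovett, G. Mahajan, *Realizable learning is all you need*, Proc. COLT (2022).

[14] M. Malliaris, S. Shelah, *Regularity lemmas for stable graphs*, Trans. Amer. Math. Soc., **366** (2014), 1551–1585.

[15] O. Montasser, *Bagging robustly learns VC classes with linear sample complexity*, arXiv:2608.13514 (2026).

[16] O. Montasser, S. Hanneke, N. Srebro, *VC classes are adversarially robustly learnable, but only improperly*, Proc. COLT (2019).

[17] O. Montasser, H. Shao, E. Abbe, *Transformation-invariant learning and theoretical guarantees for OOD generalization*, arXiv:2410.23461 (2024).

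[18] S. Moran, A. Yehudayoff, *Sample compression schemes for VC classes*, J. ACM, **63** (2016), Article 21.

[19] R. Rado, *A theorem on general measure*, J. London Math. Soc., **21** (1946), 291–300.

[20] S. Shalev-Shwartz, S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*, Cambridge University Press (2014).
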